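# Plug-and-Play Monte Carlo at a Cost Polylogarithmic in the Smoothness of the Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-and-play Monte Carlo (PMC) samples a posterior on $\mathbb R^n$ using a known likelihood and an imperfect score network for the prior. Sun, Wu, Chen, Feng and Bouman showed that it reaches relative Fisher information $\delta$, up to the score error, in $O(n(L_g+L_p)^2K_0/\delta^2)$ network evaluations. Here $L_g$ and $L_p$ are the smoothness constants of the log-likelihood and log-prior, and $K_0$ is the initial Kullback–Leibler divergence. Later bounds for exact gradients are faster, but remain proportional to $L_g+L_p$.

We give a cyclically annealed algorithm that removes this dependence up to logarithms and tolerates imperfect scores. It uses $\widetilde O(\min\{\Gamma+L_p,\,n\Gamma\}(K_0+1)/\delta)$ network evaluations, where $\Gamma$ depends only on the likelihood. For linear inverse problems with Gaussian noise, $\Gamma=L_g$, so the first bound depends on the dimension only through logarithms. For arbitrary smooth, possibly non-log-concave likelihoods, $\Gamma\le(2n+1)L_g$. A lower bound shows that the exponent of $nL_g/\delta$ cannot be reduced in that case, even with exact denoising draws.

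## 1 Introduction

Incomplete and noisy measurements rarely determine an image $x\in\mathbb R^n$. The remaining uncertainty is described by the posterior
$$\pi(x)\propto e^{-g(x)}p(x),$$
where $g$ is the negative log-likelihood and $p$ is the prior. In plug-and-play (PnP) imaging, $g$ is known, while $p$ is accessible only through a network that approximates the scores of its Gaussian smoothings.

Such posteriors are seldom log-concave, so one asks for approximate stationarity, measured by the relative Fisher information
$$\mathsf{FI}(\nu\|\pi)=\int\|\nabla\log(\nu/\pi)\|^2\,d\nu .$$
Sun et al. [1] obtained this guarantee for PMC with imperfect scores. Write $L=L_g+L_p$ and $K_0=\mathsf{KL}(\nu_0\|\pi)$. Their bound calls for order $nL^2K_0/\delta^2$ iterations at accuracy $\delta$. With exact gradients, the best explicit bound we know is $\widetilde O(n^{1/3}LK_0/\delta)$ [3, 4].

These results pay polynomially for $L_p$, which is very large when images concentrate near a thin set. Some such cost is unavoidable with gradients alone [5]. A score network offers more, because it can be evaluated at many noise levels. The analysis in [1] permits annealing across these levels, but its bound gains nothing from it.

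We show that annealing gives a provable gain. Our contributions are the following.

- **An algorithm.** Cyclically annealed PMC (CPMC) alternates a noisy likelihood gradient step with a random denoising step. Its step-size is limited only by the likelihood, and one final rejection test removes the splitting bias.
- **A stronger stationarity theorem.** The discretization error $nL^2\gamma$ of [1] disappears, and the cost falls from $\delta^{-2}$ to $\widetilde O(\delta^{-1})$. The dependence on $L_p$ can be made polylogarithmic. For linear problems, the dependence on $n$ can instead be made polylogarithmic. We need no Lipschitz network, no uniform score mismatch bound, and no bounded gradients or scores.
- **A lower bound.** Nonlinear likelihoods can require $(nL_g/\delta)^{1-c}$ calls, for every fixed $c>0$. Thus the factor $n$ that separates our linear and nonlinear iteration counts is essentially necessary.

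## 2 Background

### 2.1 Scores and denoising

We index noise levels by their variance. Let $\phi_t$ be the density of $\mathcal N(0,tI)$, let $p_t=p*\phi_t$, and let $\mathcal S(\cdot,t)\approx\nabla\log p_t$ be the network. The *denoising posterior* is
$$\mathsf K_{t,z}(dx)\propto p(x)\phi_t(x-z)\,dx .$$
By Tweedie's formulas, its mean $m_t(z)$ satisfies
$$m_t(z)=z+t\nabla\log p_t(z),\qquad \nabla m_t(z)=\operatorname{Cov}(\mathsf K_{t,z})/t. \tag{1}$$

### 2.2 Stationarity of PMC

The basic iteration in [1] is $x\leftarrow x-\gamma(\nabla g(x)-\mathcal S(x,t))+\sqrt{2\gamma}\,\xi$, with $\xi$ standard Gaussian. The analysis assumes that $\nabla g$, $\nabla\log p$ and the network are Lipschitz, that the network has uniform error $\varepsilon$, and that
$$\|\nabla\log p_t(x)-\nabla\log p(x)\|\le C_0\sqrt t\quad\text{for all }x,t. \tag{2}$$
For $\gamma\lesssim1/L$, the time-averaged law $\bar\nu$ after $N$ steps then obeys
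$$\mathsf{FI}(\bar\nu\|\pi)\lesssim \frac{K_0}{N\gamma}+nL^2\gamma+C_0^2t+\varepsilon^2, \tag{3}$$
where $L$ must also dominate the Lipschitz constant of the network. The other variants in [1] satisfy similar bounds under additional boundedness assumptions.

### 2.3 Related sampling methods

**Table 1.** Gradient or network evaluations for Fisher information $O(\delta)$, with $K_0\ge1$ and logarithms omitted. Our bounds use scores at several noise levels.

| Reference | Likelihood | Imperfect scores | Evaluations |
|---|---|---|---|
| [1] | General | Yes | $nL^2K_0/\delta^2$ |
| [3] | General | No | $n^{1/2}LK_0/\delta$ |
| [4] | General | No | $n^{1/3}LK_0/\delta$ |
| **Ours** | Linear Gaussian | Yes | $\min\{L,\ nL_g\}K_0/\delta$ |
| **Ours** | General | Yes | $\min\{nL_g+L_p,\ n^2L_g\}K_0/\delta$ |

**Fisher information guarantees.** The criterion was developed in [2]. Further results for inverse problems treat parallel sampling [6], variance reduction [7] and annealed Langevin dynamics [8]. The closest analysis to ours is that of Chewi and Wibisono [3], who use the proximal sampler [9] to reduce the problem to log-concave sampling in Rényi divergence. Dimension dependence under log-concavity or isoperimetry has since improved further [10–12]. A faster inner sampler, however, leaves the factor $L$ in that reduction.

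**Splitting methods.** Split Gibbs samplers [13] alternate likelihood and denoising steps and have been combined with diffusion priors [14, 15]. The Fisher information bound in [14] concerns continuous-time processes and the split target, which differs from $\pi$. For linear Gaussian likelihoods, covariance matching is known to remove this bias; see [16]. Our joint law is a nonlinear counterpart, related to the gradient-based augmentations in [17, 18]. Correcting a surrogate by one terminal rejection also appears in [19].

**High-accuracy denoising.** Our two inner routines adapt known methods, and we claim no novelty for them. One is Picard collocation [21], applied to smoothed densities as in [22–24]. The other is first-order rejection sampling [20]. Repeated halving of the noise variance is used in [11, 12]. We prove the versions we need, with Kullback–Leibler (KL) error bounds that hold at every input and allow imperfect scores.

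## 3 Method: Cyclically Annealed PMC

### 3.1 A sampling form of the PnP iteration

Let $Q_-\preceq\nabla^2g\preceq Q_+$ for fixed symmetric matrices $Q_\pm$, and set
$$q_\pm(v)=\tfrac12v^\top Q_\pm v,\qquad D(x,u)=g(x)-g(u)-\langle\nabla g(u),x-u\rangle .$$
Then $q_-(x-u)\le D(x,u)\le q_+(x-u)$. For a step-size $\gamma$, define the noising kernel
$$\mathsf G_x(du)=\frac{e^{D(x,u)}\phi_\gamma(u-x)}{\alpha(x)}\,du,$$
where $\alpha(x)$ normalizes. To sample it exactly, propose $u\sim\mathcal N(x,(I/\gamma-Q_+)^{-1})$ and accept with probability $e^{D(x,u)-q_+(x-u)}$.

Consider the joint density
$$\Pi(x,u)\propto p(x)\,e^{-g(u)-\langle\nabla g(u),x-u\rangle}\,\phi_\gamma(x-u). \tag{4}$$
Its conditional laws are
$$u\mid x\sim\mathsf G_x,\qquad x\mid u\sim\mathsf K_{\gamma,T(u)},\qquad T(u)=u-\gamma\nabla g(u).$$
Gibbs sampling from $\Pi$ therefore adds noise, takes a gradient step and denoises. The $x$-marginal of $\Pi$ is $\widetilde\pi\propto\alpha\pi$. For our step-sizes, $\alpha$ varies by a factor of at most two, so it can be removed by rejection at the end.

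### 3.2 Annealing within each iteration

Put $t_j=2^{-j}\gamma$ for $0\le j\le J$. Let $\mathsf P_t(z,\cdot)$ be the exact reverse diffusion kernel from variance $t$ to $t/2$. It is the law of
$$\tfrac12(z+X)+\tfrac12\sqrt t\,\xi,\qquad X\sim\mathsf K_{t,z}. \tag{5}$$
Throughout, $\xi$ denotes a fresh standard Gaussian vector. The routine $\mathsf{Halve}(z,t)$ approximates this kernel, with an integer precision parameter $\ell$. It is specified in Lemma 2 when $tL_p\le1/8$, and in Lemma 4 otherwise.

**Algorithm 1 (CPMC).**

1. Draw $x\sim\nu_0$, and draw $N'$ uniformly from $\{1,\dots,N\}$.
2. Repeat $N'$ times:
   - Draw $u\sim\mathsf G_x$ and set $z\leftarrow u-\gamma\nabla g(u)$.
   - For $j=0,\dots,J-1$, set $z\leftarrow\mathsf{Halve}(z,t_j)$.
   - Set $x\leftarrow z+t_J\mathcal S(z,t_J)+\sqrt{t_J}\,\xi$.
3. Draw $u\sim\mathsf G_x$. Return $x$ with probability $e^{q_-(x-u)-D(x,u)}$. Otherwise restart at step 1.

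When $g$ is quadratic and $Q_\pm=\nabla^2g$, the kernel $\mathsf G_x$ is Gaussian and step 3 always accepts.

## 4 Stationary-Distribution Analysis

### 4.1 Convergence of CPMC

Below, $C$ denotes an absolute constant that may change between occurrences.

**Assumption 1.** The function $g$ is continuously differentiable and $e^{-g}p$ is integrable. There are known matrices $-L_gI\preceq Q_-\preceq Q_+\preceq L_gI$ such that $g-q_-$ and $q_+-g$ are convex. Define
$$\Gamma=L_g+\operatorname{tr}(Q_+-Q_-).$$

Any $L_g$-Lipschitz gradient qualifies, with $Q_\pm=\pm L_gI$ and $\Gamma=(2n+1)L_g$. If $g$ depends on only $m$ linear features, one may take $\Gamma=(2m+1)L_g$. For linear measurements with Gaussian noise, $\Gamma=L_g$.

**Assumption 2.** (a) The score $\nabla\log p$ is $L_p$-Lipschitz. (b) For some finite $\Lambda\ge1$, the denoisers $m_t$, $0<t\le\gamma$, are $\Lambda$-Lipschitz.

The constant $\Lambda$ enters only logarithmically. Part (b) follows from (a), with $\Lambda=2$, when $\gamma L_p\le1/2$. For every $\gamma$ it follows from the hypotheses of [1], by Lemma 1.

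**Assumption 3.** The network is measurable, and $\|\mathcal S(x,t)-\nabla\log p_t(x)\|\le\varepsilon_j$ for all $x$, all $t\in[t_j/4,t_j]$ and $0\le j\le J$. Write $\bar\varepsilon=\sum_{j=0}^J\varepsilon_j$.

This is the uniform error model of [1]. The network need not be continuous or a gradient field.

**Theorem 1 (CPMC).** *Let Assumptions 1–3 hold, with $\gamma\le1/(2\Gamma)$ and $t_J\le1/(8L_p)$. If $\gamma L_p>1/8$, suppose also that $\gamma\bar\varepsilon^2\le1$. Take $\ell=\lceil C\log(2n\Lambda/(L_pt_J))\rceil$. Then the output law $\nu$ of Algorithm 1 satisfies*
$$\mathsf{FI}(\nu\|\pi)\le C\Big(\frac{K_0+1}{N\gamma}+\underbrace{nL_p^2\gamma\,2^{-J}}_{\text{terminal error}}+\underbrace{\bar\varepsilon^{\,2}}_{\text{approximation error}}\Big). \tag{T1}$$
*In expectation, the algorithm evaluates $g$ and $\nabla g$ at most $CN$ times. The expected number of network evaluations is at most $CN(J+1)\ell^4$ if $\gamma L_p\le1/8$, and at most $CN(J+1)n\ell^4$ in general.*

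*Proof.* See Supplement I.B. ∎

The discretization and mismatch errors of (3) are replaced by one term that decays exponentially in $J$. The step-size no longer has to shrink with the target accuracy or with the roughness of the prior.

**Corollary 1 (Complexity).** *Let $0<\delta\le\Gamma$. There are choices of $\gamma,J,N$ for which, under Assumptions 1–3 and provided $\bar\varepsilon^2\le\delta$, CPMC attains $\mathsf{FI}(\nu\|\pi)\le C\delta$ with at most*
$$C\min\{\Gamma+L_p,\ n\Gamma\}\,\frac{K_0+1}{\delta}\,\log^5\!\Big(\frac{2n\Lambda(\Gamma+L_p)}{\delta}\Big)$$
*expected network evaluations. The choice giving the bound $n\Gamma$ has $N=O(\Gamma(K_0+1)/\delta)$.*

*Proof.* We may increase $L_p$ so that $L_p\ge\Gamma$. Take $\gamma=1/(8L_p)$ for the first bound and $\gamma=1/(2\Gamma)$ for the second. In both cases $\gamma\bar\varepsilon^2\le1$. Set $N=\lceil(K_0+1)/(\gamma\delta)\rceil$, and take the least $J$ with $t_J\le\min\{1/(8L_p),\delta/(nL_p^2)\}$. Both $J+1$ and $\ell$ are at most a constant times the displayed logarithm. Apply Theorem 1. ∎

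For example, let $p$ be any distribution on $[0,1]^n$ convolved with $\mathcal N(0,s^2I)$. By (1), $L_p$ and $\Lambda$ are polynomial in $n$ and $1/s$. For given $K_0$, the earlier bounds in Table 1 are polynomial in $1/s$, while ours is polylogarithmic.

For linear problems, Corollary 1 improves the polynomial factors of every earlier row of the table. For general likelihoods it improves the rate of [1], and it improves that of [4] when $L_p\gg n^{2/3}L_g$. For smaller $L_p$ and exact gradients, [4] remains faster.

The approximation error sums over noise levels. If the error at variance $t$ is at most $\eta/\sqrt t$, the sum is geometric and $\bar\varepsilon=O(\eta/\sqrt{t_J})$. To compare with (3), suppose (2) holds and the error is at most $\varepsilon$ at all variances from $t$ upward. Reusing $\mathcal S(\cdot,t)$ at smaller variances gives $\bar\varepsilon\le(J+1)(\varepsilon+2C_0\sqrt t)$. This recovers the error floor of (3), at the loss of a squared logarithm.

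### 4.2 A lower bound for nonlinear likelihoods

We allow an algorithm to know $g$ and $\nu_0$ completely. A *call* at $(z,t)$ returns $\mathcal S(z,t)$ together with an exact independent draw from $\mathsf K_{t,z}$.

**Theorem 2 (Lower bound).** *Fix an integer $d\ge1$. There are $c_d,C_d>0$ with the following property. Let $R\ge C_d$ and $C_d\log R\le n\le R^{d+2}$, and set*
$$L_p=nL_g=C_d\log^2R,\qquad\delta=c_dR^{-(d+2)}.$$
*There exist $g$, $\nu_0$ and a finite family of pairs $(p,\mathcal S)$ such that:*

- *$\nabla g$ is $L_g$-Lipschitz, and every $\nabla\log p$ is $L_p$-Lipschitz;*
- *for every pair, $K_0\le1$ and the uniform score error is at most $\delta^2$ at all noise levels;*
- *any randomized algorithm attaining $\mathsf{FI}\le\delta$ on every pair makes at least $c_d(R/\sqrt{\log R})^d$ expected calls on some pair.*

*Proof.* See Supplement I.C. ∎

Up to logarithms, the lower bound is $(nL_g/\delta)^{d/(d+2)}$, and $d$ is arbitrary. Corollary 1 applies to these instances with $\Lambda=2$ and gives $\widetilde O(nL_g/\delta)$. Our exponent is therefore optimal for network evaluations when $L_p\asymp nL_g$, and for the number of denoising steps when $L_p\ge nL_g$. Taking $n\asymp R^{d+2}$ rules out any general bound $\widetilde O(n^{1-c}L_g(K_0+1)/\delta)$ with $c>0$.

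## 5 Conclusion

Scores at several noise levels allow a posterior sampler to reach stationarity at a rate set by the likelihood, with only polylogarithmic dependence on the smoothness of the prior. For linear problems they also give a bound that is dimension-free up to logarithms. The results are theoretical, and the constants in the inner routines are large. For very rough priors, a factor of about $n$ remains between our upper and lower bounds on network evaluations. We have not addressed the optimal dependence on $K_0$, or score errors controlled only in mean square.

# Supplementary Material

## I Technical Proofs

Section I.A constructs $\mathsf{Halve}$ and bounds its KL error. Section I.B converts these errors into a Fisher information bound by decomposing the relative score across noise levels. Section I.C proves the lower bound.

**Notations.** We write $\|\cdot\|$ for Euclidean and Hilbert–Schmidt norms, $\|Y\|_{L^2}^2=\mathbb E\|Y\|^2$, and $\mathsf R_2(\nu\|\mu)=\log\int(d\nu/d\mu)^2d\mu\ge\mathsf{KL}(\nu\|\mu)$. We use the following standard facts; see [25] for the functional inequalities.

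- **(F1)** An $a$-strongly log-concave law $\mu$ has Poincaré constant at most $1/a$, is sub-Gaussian with variance proxy $1/a$, and satisfies $\mathsf{KL}(\cdot\|\mu)\le\mathsf{FI}(\cdot\|\mu)/(2a)$. If its potential is also $b$-smooth, then $I/b\preceq\operatorname{Cov}\mu\preceq I/a$.
- **(F2)** Poincaré inequalities tensorize. Reweighting by $w$ multiplies the constant by at most $\sup w/\inf w$.
- **(F3)** If $\mathbb E_\mu e^{\langle a,f-\mathbb E_\mu f\rangle}\le e^{v\|a\|^2/2}$ for all $a$, then $\|\mathbb E_\nu f-\mathbb E_\mu f\|^2\le2v\,\mathsf{KL}(\nu\|\mu)$. This follows from the variational formula for KL.

In Section I.A, $\tau=\arccos 0$ denotes a right angle.

### I.A Lemmas

The first lemma shows that Assumption 2(b) adds nothing to the hypotheses of [1].

**Lemma 1.** *Assumption 2(a) and (2) imply Assumption 2(b) with $\Lambda=41(1+\gamma L_p+C_0^2\gamma^2)$.*

*Proof.* Let $X\sim\mathsf K_{t,z}$. Tilting this law by $e^{\langle a,x\rangle}$ gives $\mathsf K_{t,z+ta}$. Hence
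$$\log\mathbb Ee^{\langle a,X-\mathbb EX\rangle}=\int_0^1\langle a,m_t(z+sta)-m_t(z)\rangle\,ds\le t(1+tL_p)\|a\|^2+2C_0t^{3/2}\|a\|.$$
This is at most $3$ when $\|a\|^{-2}=t(1+tL_p+C_0^2t^2)$. Using $\pm a$ and $y^2\le2\cosh y$ gives $\operatorname{Var}\langle a,X\rangle\le2e^3<41$. Apply (1). ∎

The next lemma handles noise levels at which denoising is strongly log-concave.

**Lemma 2 (Low noise).** *Let $tL_p\le1/8$ and $\ell\ge2$, and let the score error on $[t/4,t]$ be at most $\varepsilon$. With $C\ell^4$ network evaluations, one can sample a kernel $\widehat{\mathsf P}_t$ such that, for every $z$,*
$$\mathsf{KL}(\widehat{\mathsf P}_t(z,\cdot)\|\mathsf P_t(z,\cdot))\le C(t\varepsilon^2+n4^{-\ell}).$$

*Proof.* **Step 1: Reduction to a mean-square bound.** Put $s=t/4$. Write the exact reverse diffusion at variance $s$, started from $z$ at variance $t$, as $z+\sqrt{3s}\,q$. Then $q$ has density proportional to $e^{-V}$, where
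$$\nabla V(q)=q+F(q),\qquad F(q)=-\sqrt{3s}\,\nabla\log p_s(z+\sqrt{3s}\,q).$$
By the Brownian bridge formula, $z+\sqrt{t/3}\,q+\sqrt{t/6}\,\xi$ has law $\mathsf P_t(z,\cdot)$. We return this expression with an approximation $\widehat q$ in place of $q$. By joint convexity of KL, the error is at most $\|\widehat q-q\|_{L^2}^2$ under any coupling.

**Step 2: Spatial derivatives.** Let $\mu_q$ be the law of $Y=\sqrt{3/s}\,X$ for $X\sim\mathsf K_{s,z+\sqrt{3s}q}$. These laws form an exponential family with natural parameter $q$, and
$$F(q)=3q-\mathbb E_{\mu_q}Y+\text{const}.$$
Since $sL_p\le1/32$, (F1) places the eigenvalues of $\operatorname{Cov}\mu_q$ in $[96/33,96/31]$ and bounds its Poincaré constant by $4$. In particular, $F$ is $1/10$-Lipschitz.

Fix $q$ and define the polynomial tensors
$$P_j(y)=\nabla_\theta^j\big(e^{\langle\theta,y\rangle}/\mathbb E_{\mu_q}e^{\langle\theta,Y\rangle}\big)\big|_{\theta=0}.$$
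We have $P_0=1$ and $\mathbb E_{\mu_q}P_j=0$ for $j\ge1$. For a symmetric $j$-tensor $M$ with slices $M_i$, we also have $\partial_i\langle M,P_j\rangle=j\langle M_i,P_{j-1}\rangle$. Iterating the Poincaré inequality gives $\|\langle M,P_j\rangle\|_{L^2}\le2^jj!\|M\|$. Moreover,
$$\langle M,\nabla_q^j\mathbb E_{\mu_q}\langle a,Y\rangle\rangle=\operatorname{Cov}_{\mu_q}(\langle a,Y\rangle,\langle M,P_j\rangle).$$
Cauchy–Schwarz for $j\ge2$, and the Lipschitz bound for $j=1$, now yield
$$\|\nabla^j\langle a,F\rangle\|\le4^jj!\,\|a\|\qquad(j\ge1). \tag{6}$$

**Step 3: Time derivatives.** Let $H(q,v)=V(q)+\|v\|^2/2$. Its Hamiltonian flow has vector field $b=(v,-q-F(q))$, which also satisfies (6). Put $\mathcal A=b\cdot\nabla$. In this step, $L^2$ norms refer to the invariant law proportional to $e^{-H}$. All functions involved have derivatives of polynomial growth, so integration by parts is valid. For a vector field $w$, it gives
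$$\mathbb E(\langle\nabla H,w\rangle-\operatorname{div}w)^2=\mathbb E\operatorname{tr}(\nabla w\nabla w)+\mathbb E\,w^\top\nabla^2H\,w .$$
Taking the divergence-free field $w=(-\nabla_v\psi,\nabla_q\psi)$ shows that
$$\|\mathcal A\psi\|_{L^2}\le\|\nabla^2\psi\|_{L^2}+2\|\nabla\psi\|_{L^2}.$$
Summing squares over components extends this to tensor-valued $\psi$. The Leibniz rule, (6), and $\binom ij j!\le i^j$ then give
$$\|\nabla^i\mathcal A\psi\|_{L^2}\le\|\nabla^{i+2}\psi\|_{L^2}+2\|\nabla^{i+1}\psi\|_{L^2}+\sum_{j=1}^i(4i)^j\|\nabla^{i-j+1}\psi\|_{L^2}.$$

Set $B=16\ell$ and $[\psi]_k=\max_{1\le i\le k}B^{-i}\|\nabla^i\psi\|_{L^2}$. For $0\le i\le2\ell-2$, the last display implies
$$B^{-i}\|\nabla^i\mathcal A\psi\|_{L^2}\le(B^2+3B)[\psi]_{i+2}\le2B^2[\psi]_{i+2}.$$
By (6), $[F]_{2\ell}\le\sqrt n$. Iterating gives $\|\mathcal A^\ell F\|_{L^2}\le\sqrt n(512\ell^2)^\ell$.

Divide $[0,\tau]$ into $5000\ell$ equal intervals, and let $(q_r,v_r)$ be a stationary trajectory. On each interval, $F(q_r)$ differs from its Taylor polynomial of degree $\ell-1$, in $L^2$ at every time, by at most
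$$\frac{\sqrt n}{\ell!}\Big(\frac{512\ell^2\tau}{5000\ell}\Big)^\ell\le\sqrt n\,2^{-\ell}=:\varrho .$$

**Step 4: The sampler.** Let $\mathcal I$ interpolate at the $\ell$ Gauss–Legendre nodes of each interval. This quadrature has positive weights and integrates $\|\mathcal If\|^2$ exactly. Hence, for any random path $f$,
$$\int_0^\tau\|\mathcal If(r)\|_{L^2}\,dr\le\tau\sup_r\|f(r)\|_{L^2}. \tag{7}$$
Applying (7) to the Taylor remainder bounds the integrated interpolation error of $F(q_r)$ by $2\tau\varrho$.

Define $\widehat F$ by replacing the score in $F$ with the network, so that $\|\widehat F-F\|\le\sqrt t\,\varepsilon$. Start from $\widehat q=\sqrt{3s}\,\mathcal S(z,t)$. Since $\mathbb Eq=\sqrt{3s}\,\nabla\log p_t(z)$ and $V$ is $0.9$-strongly convex, the initial $L^2$ error is at most $\sqrt t\,\varepsilon+\sqrt{2n}$.

In one round, draw $v\sim\mathcal N(0,I)$, set $\widehat q^{(0)}_r\equiv\widehat q$, and compute for $0\le i<\ell$
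$$\widehat q^{(i+1)}_r=\widehat q\cos r+v\sin r-\int_0^r\sin(r-r')\,\mathcal I[\widehat F(\widehat q^{(i)})](r')\,dr'.$$
Then replace $\widehat q$ by $\widehat q^{(\ell)}_\tau$. We perform $\ell$ rounds, using $C\ell^4$ evaluations in total.

Couple a round with the exact trajectory started at $(q,v)$. That trajectory is stationary and solves the same integral equation with $F$ and without interpolation. Let $e_0=\|\widehat q-q\|_{L^2}$, $E_i=\sup_r\|\widehat q^{(i)}_r-q_r\|_{L^2}$ and $\zeta=2\sqrt t\,\varepsilon+4\varrho$. By (7),
$$\|\widehat q^{(i+1)}_r-q_r\|_{L^2}\le e_0\cos r+E_i/6+\zeta,\qquad E_0\le e_0+2\sqrt n .$$
Induction gives $E_i\le\frac65(e_0+\zeta)+2\sqrt n\,6^{-i}$. Since $\cos\tau=0$, the error after the round is at most $e_0/5+\frac65\zeta+2\sqrt n\,6^{-\ell}$. After $\ell$ rounds it is at most $C(\sqrt t\,\varepsilon+\sqrt n\,2^{-\ell})$. Step 1 finishes the proof. ∎

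For larger noise we use the rejection mechanism of [20], in the following form.

**Lemma 3 (Gaussian tilts).** *Let $\rho\phi_1$ be a probability density with $\nabla\log\rho$ Lipschitz, and suppose $\|b-\nabla\log\rho\|\le\varepsilon\le1$ everywhere. With $O(1)$ expected evaluations of $b$, one can sample a density $\widehat\rho\phi_1$ such that $\widehat\rho\le e^2$ and, for every $\ell\ge2$,*
$$\mathsf R_2(\widehat\rho\phi_1\|\rho\phi_1)\le C\big(\varepsilon^2+e^{-\ell}\,\mathbb E_{\phi_1}e^{2\ell^2\|\nabla\log\rho\|^2}\big).$$

*Proof.* Propose $w\sim\mathcal N(0,I)$. For $r$ uniform on $[0,\tau]$, put
$$w_r=w\sin r+\xi\cos r,\qquad\dot w_r=w\cos r-\xi\sin r,\qquad W=\tau\langle b(w_r),\dot w_r\rangle .$$
Let $\overline W$ be $W$ clipped to $[-1,1]$. Draw a $\mathrm{Poisson}(2)$ number of copies $\overline W_i$, independently given $w$, and accept with probability $\prod_i(1+\overline W_i)/2$. Given $w$, acceptance has probability $\exp(\mathbb E[\overline W\mid w]-1)\in[e^{-2},1]$. Repeating until acceptance gives the stated cost and $\widehat\rho\le e^2$.

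Define $W^*$ like $W$, with $\nabla\log\rho$ in place of $b$. Then $\mathbb E[W^*\mid w]=\log\rho(w)-\mathbb E\log\rho(\xi)$. Hence $\rho\propto\widehat\rho e^U$ with $U=\mathbb E[W^*-\overline W\mid w]$. Writing $\widehat{\mathbb E}$ for expectation under $\widehat\rho\phi_1$, the AM–GM and Jensen inequalities give
$$\mathsf R_2=\log(\widehat{\mathbb E}e^U\,\widehat{\mathbb E}e^{-U})\le2\widehat{\mathbb E}(\cosh U-1)\le2e^2\,\mathbb E[\cosh(W^*-\overline W)-1].$$
Since $|W^*-\overline W|\le|W^*-W|+(|W^*|-1)_+$, convexity gives
$$2[\cosh(W^*-\overline W)-1]\le\cosh(2(W^*-W))-1+e^{\ell(|W^*|-1)}.$$
The vectors $w_r$ and $\dot w_r$ are independent standard Gaussians. Integrating over $\dot w_r$ bounds the expectation of the right side by
$$e^{2\tau^2\varepsilon^2}-1+2e^{-\ell}\,\mathbb E_{\phi_1}e^{\tau^2\ell^2\|\nabla\log\rho\|^2/2}.$$
As $\tau^2/2<2$, the claim follows. ∎

**Lemma 4 (Arbitrary noise).** *Let Assumption 2(b) hold, $t\le\gamma$ and $\ell\ge C\log(2n\Lambda)$. Let the score error on $[t/2,t]$ be at most $\varepsilon$, with $t\varepsilon^2\le1$. With $Cn\ell^3$ expected network evaluations, one can sample a kernel $\widehat{\mathsf P}_t$ such that, for every $z$,*
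$$\mathsf{KL}(\widehat{\mathsf P}_t(z,\cdot)\|\mathsf P_t(z,\cdot))\le C(t\varepsilon^2+e^{-\ell/4}).$$

*Proof.* **Step 1: The sampler.** Let $X\sim\mathsf K_{t,z}$ and $\theta_\lambda=\lambda X+B_\lambda$, where $B$ is an independent Brownian motion. Given the observations up to time $\lambda$, the law of $X$ is
$$\mu=\mathsf K_{s,y},\qquad s=(1/t+\lambda)^{-1},\quad y=s(z/t+\theta_\lambda).$$
Thus $\theta$ is Markov, and at $\lambda=1/t$ the point $y$ has law (5). Let $m$ be the mean of $\mu$. Its estimate $\widehat m_\lambda(\theta)=y+s\mathcal S(y,s)$ has error at most $t\varepsilon$.

Put $\beta=1/(216\ell(n+\ell))$. Starting at $\lambda=0$, advance to $1/t$ in increments
$$\kappa=\min\{\beta\bar\lambda,\ 1/t-\lambda\},\qquad\bar\lambda=\max\{\lambda,1/(t\Lambda)\}\le1/t .$$
There are $M\le C\beta^{-1}\log(2\Lambda)\le Cn\ell^3$ steps.

At state $\theta$, abbreviate $\widehat m=\widehat m_\lambda(\theta)$ and write the next state as $\theta'=\theta+\kappa\widehat m+\sqrt\kappa\,w$. Under the exact transition, $w=Y+\xi$ with $Y=\sqrt\kappa(X-\widehat m)$ and $X\sim\mu$. Its density relative to $\phi_1$ is
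$$\rho(w)=\mathbb E_\mu e^{\langle w,Y\rangle-\|Y\|^2/2},\qquad\nabla\log\rho(w)=\mathbb E[Y\mid w].$$
This gradient is Lipschitz by Assumption 2(b). We draw $w$ using Lemma 3 with $b(w)=\sqrt\kappa(\widehat m_{\lambda+\kappa}(\theta')-\widehat m)$, whose error is at most $\sqrt\kappa\,t\varepsilon\le1$.

**Step 2: Good states.** Set $c=m$ if $\lambda\le1/(t\Lambda)$, and $c=\theta/\lambda$ otherwise. Call a state *good* if
$$\mathbb E_\mu e^{\bar\lambda\|X-c\|^2/4}\le e^{n+\ell}.$$
In the first case, every linear tilt of $\mu$ has covariance at most $t\Lambda I$. So $\mu$ is sub-Gaussian with proxy $1/\bar\lambda$, the left side is at most $2^{n/2}$, and every state is good. In the second case, $X-c=-B_\lambda/\lambda$ under the exact process, so the left side has mean $2^{n/2}$. By Markov's inequality, the exact chain visits a bad state with probability at most $Me^{-\ell}$.

Jensen's inequality gives $\mathbb E_{\phi_1}\rho^{-1}\le\mathbb E_\mu e^{\|Y\|^2}$ and $\mathbb E_{\rho\phi_1}e^{4\ell^2\|\nabla\log\rho\|^2}\le\mathbb E_\mu e^{4\ell^2\|Y\|^2}$. By Cauchy–Schwarz,
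$$\mathbb E_{\phi_1}e^{2\ell^2\|\nabla\log\rho\|^2}\le\mathbb E_\mu e^{4\ell^2\|Y\|^2}.$$
We have $\|Y\|^2\le3\kappa(\|X-c\|^2+\|m-c\|^2)+3\beta$ and $48\ell^2\beta\le1$. At a good state, Jensen's inequality therefore bounds the last expectation by
$$\big(\mathbb E_\mu e^{12\ell^2\kappa\|X-c\|^2}\big)^2e^{12\ell^2\beta}\le e^{108\ell^2\beta(n+\ell)}=e^{\ell/2}.$$
So the transition from a good state has $\mathsf R_2$ error at most $C(\kappa t^2\varepsilon^2+e^{-\ell/2})$. These bounds sum to at most $C(t\varepsilon^2+Me^{-\ell/2})\le C$.

**Step 3: Bad states.** Consider the hybrid chain that uses the implemented transition at good states and the exact one at bad states. Its path law has $\mathsf R_2$ divergence at most $C$ from the exact path law. It visits a bad state with the same probability as the implemented chain. By Cauchy–Schwarz, that probability is at most $C\sqrt M e^{-\ell/2}$.

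At any state, $-\log\rho(w)\le-\langle w,\mathbb EY\rangle+\mathbb E\|Y\|^2/2$, where $\|\mathbb EY\|\le1$ and $\mathbb E\|Y\|^2\le n\Lambda+1$. Since $\widehat\rho\le e^2$, the KL error of one transition is at most $Cn\Lambda$. The chain rule bounds the total error by
$$C(t\varepsilon^2+n\Lambda M^{3/2}e^{-\ell/2}).$$
Our condition on $\ell$ ensures $n\Lambda M^{3/2}\le e^{\ell/4}$. ∎

### I.B Proof of CPMC (Theorem 1)

**Step 1: Removing the splitting bias.** The bounds on $D$ give $\alpha_-\le\alpha(x)\le\alpha_+$, where $\alpha_\pm=\det(I-\gamma Q_\pm)^{-1/2}$. By concavity of $\log\det$ and $I-\gamma Q_+\succeq I/2$,
$$\log(\alpha_+/\alpha_-)\le\gamma\operatorname{tr}(Q_+-Q_-)\le1/2 .$$
Hence $\alpha_+/\alpha_-\le2$. Each proposal for $\mathsf G_x$ is accepted with probability $\alpha(x)/\alpha_+\ge1/2$, and $\mathsf{KL}(\nu_0\|\widetilde\pi)\le K_0+1$.

Let $\nu_k$ be the law of $x$ after $k$ iterations, and let $\bar\nu=N^{-1}\sum_{k=1}^N\nu_k$. Given $x$, the final test accepts with probability $\alpha_-/\alpha(x)\in[1/2,1]$. So there are at most two runs in expectation, and the output law satisfies $\nu\propto\bar\nu/\alpha$ and $\nu\le2\bar\nu$. Since $\nu/\pi$ is a constant multiple of $\bar\nu/\widetilde\pi$, convexity of Fisher information gives
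$$\mathsf{FI}(\nu\|\pi)\le2\,\mathsf{FI}(\bar\nu\|\widetilde\pi)\le\frac2N\sum_{k=1}^N\mathsf{FI}(\nu_k\|\widetilde\pi). \tag{8}$$
The cost statements now follow from Lemmas 2 and 4.

**Step 2: Errors within one iteration.** For $j<J$, those lemmas and the choice of $\ell$ bound the KL error of stage $j$, at every input, by
$$\eta_j=C(t_j\varepsilon_j^2+L_p^2t_J^2).$$

For the last step, fix $z$ and put $t=t_J$. Let $X=z+t\mathcal S(z,t)+\sqrt t\,\xi$, and let $X'\sim\mathsf K_{t,z}$ be independent. By (1) and (F1), $\mathbb E\|X-X'\|^2\le t^2\varepsilon_J^2+3nt$. Also, $\nabla\log p_t(z)=\mathbb E\nabla\log p(X')$. Therefore
$$\|\mathcal S(z,t)-\nabla\log p(X)\|_{L^2}\le2\varepsilon_J+2L_p\sqrt{nt}=:\sqrt{\eta_J/t_J}. \tag{9}$$
The square of the left side is $\mathsf{FI}(\operatorname{Law}X\|\mathsf K_{t,z})$. By (F1), the last step has KL error at most $\eta_J$. Summing a geometric series gives
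$$\mathcal H:=\sum_{j=0}^J\sqrt{\eta_j/t_j}\le C(\bar\varepsilon+L_p\sqrt{nt_J}),\qquad\sum_{j=0}^J\eta_j\le\gamma\mathcal H^2. \tag{10}$$

**Step 3: Entropy dissipation.** Denote the variables of the $k$-th implemented iteration by $U$, $Z_0=T(U),Z_1,\dots,Z_J$ and $X\sim\nu_k$. Set
$$\mathcal E_k=\mathbb E\,\mathsf{KL}(\operatorname{Law}(U\mid X)\|\mathsf G_X).$$
By data processing, the KL divergence of $U$ from the $u$-marginal of $\Pi$ is at most $\mathsf{KL}(\nu_{k-1}\|\widetilde\pi)$. Given $U$, the divergence of $X$ from $\mathsf K_{\gamma,T(U)}$ is at most $\sum_j\eta_j$. Applying the chain rule to $\mathsf{KL}(\operatorname{Law}(X,U)\|\Pi)$ in both orders yields
$$\mathsf{KL}(\nu_k\|\widetilde\pi)+\mathcal E_k\le\mathsf{KL}(\nu_{k-1}\|\widetilde\pi)+\gamma\mathcal H^2 .$$
Telescoping gives
$$\frac1N\sum_{k=1}^N\mathcal E_k\le\frac{K_0+1}N+\gamma\mathcal H^2. \tag{11}$$

**Step 4: Decomposing the relative score.** Differentiating the Gaussian mixture $\nu_k$ and the $x$-marginal of (4) gives
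$$\nabla\log\nu_k(x)=\mathbb E\Big[\mathcal S(Z_J,t_J)+\frac{Z_J-X}{t_J}\,\Big|\,X=x\Big],$$
$$\nabla\log\widetilde\pi(x)=\nabla\log p(x)+\frac{\mathbb E_{\mathsf G_x}T-x}{\gamma}.$$
Define
$$\Delta_j=\frac{Z_{j+1}-X}{t_{j+1}}-\frac{Z_j-X}{t_j}=\frac{2Z_{j+1}-Z_j-X}{t_j}.$$
These increments telescope, so
$$\nabla\log\frac{\nu_k}{\widetilde\pi}(X)=\mathbb E[\mathcal S(Z_J,t_J)-\nabla\log p(X)\mid X]+\sum_{j<J}\mathbb E[\Delta_j\mid X]+\frac{\mathbb E[T(U)\mid X]-\mathbb E_{\mathsf G_X}T}{\gamma}. \tag{12}$$
By (9), the first term has $L^2$ norm at most $\mathcal H$.

For the sum, condition on $Z_j$. The implemented law of $(Z_{j+1},X)$ has KL divergence at most $\sum_{i\ge j}\eta_i$ from the exact one. Only stages with index at least $j$ contribute, which is why errors at large noise are not amplified by $1/t_J$. By (5), under the exact law $\Delta_j$ is $\mathcal N(0,I/t_j)$ given $(Z_j,X)$. The chain rule, now conditioning on $X$ first, gives
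$$\mathbb E\,\mathsf{KL}\big(\operatorname{Law}(\Delta_j\mid Z_j,X)\,\|\,\mathcal N(0,I/t_j)\big)\le\sum_{i\ge j}\eta_i .$$
By (F3) and Jensen's inequality,
$$\sum_{j<J}\|\mathbb E[\Delta_j\mid X]\|_{L^2}\le\sum_{j<J}\sqrt{\frac2{t_j}}\sum_{i\ge j}\sqrt{\eta_i}\le\sqrt2\sum_{i=0}^J\sqrt{\frac{\eta_i}{t_i}}\sum_{j\le i}2^{-(i-j)/2}\le5\mathcal H .$$

For the last term, $\mathsf G_x$ is at most twice a Gaussian law with covariance at most $2\gamma I$, and $T$ is $3/2$-Lipschitz. By Gaussian concentration, each unit projection of $T$ has tails at most $4e^{-s^2/(9\gamma)}$ about a constant under $\mathsf G_x$. After centering, $T$ is therefore sub-Gaussian with proxy $C\gamma$, uniformly in $x$. By (F3), the last term of (12) has $L^2$ norm at most $C\sqrt{\mathcal E_k/\gamma}$.

We conclude that $\mathsf{FI}(\nu_k\|\widetilde\pi)\le C(\mathcal H^2+\mathcal E_k/\gamma)$. Together with (8), (10) and (11), this proves (T1). ∎

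### I.C Proof of the lower bound (Theorem 2)

We use the hidden-bump method of [5]. The additional difficulty is to hide the bump from scores at large noise. We attach it to a fine oscillation that is rare under the prior and favored by the likelihood. Throughout, $R$ is sufficiently large in terms of $d$.

**Step 1: Construction.** Write $x=(u,v)\in\mathbb R^d\times\mathbb R^k$, where $k=n-d\ge n/2$. Set
$$\omega^2=4(d+3)\log R,\qquad a=\frac{2560\,d\log R}{k}\le\frac12,\qquad g(x)=-a\sum_{i=1}^k\sin(\omega v_i).$$
Then $\nabla g$ has Lipschitz constant $a\omega^2=O_d(\log^2R/n)$.

For $b\in[0,1]$, define the one-dimensional density $\rho_b(y)=\phi_1(y)e^{b\sin\omega y}/Z(b)$. Since $\rho_b\ge e^{-2}\phi_1$ and $\operatorname{Var}_{\phi_1}(\sin\omega y)\ge1/4$,
$$(\log Z)''(b)=\operatorname{Var}_{\rho_b}(\sin\omega y)\ge1/32. \tag{13}$$
For $b\in[0,1/2]$ and a center $c\in\mathbb R^d$ with $\|c\|\le R$, put
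$$\chi(b)=8(b-\tfrac14)_+^2\le\tfrac12,\qquad h_b(u)=(1-\chi(b))\phi_{R^2}(u)+\chi(b)\phi_1(u-c).$$
Let $\lambda$ be the probability density on $[0,1/2]$ proportional to $(Z(b)/Z(b+a))^k$. The prior and its posterior are
$$p^c=\int_0^{1/2}h_b\otimes\rho_b^{\otimes k}\,\lambda(b)\,db,\qquad\pi^c=2\int_0^{1/2}h_b\otimes\rho_{b+a}^{\otimes k}\,db .$$
Take $\nu_0=2\int_0^{1/2}\phi_{R^2}\otimes\rho_{b+a}^{\otimes k}\,db$. Then $\nu_0\le2\pi^c$, so $K_0\le\log2$.

We will use the ratio $A_t(u)=\phi_{1+t}(u-c)/\phi_{R^2+t}(u)$. Its logarithm is a concave quadratic with Hessian at least $-I$. Completing the square gives
$$A_t\le eR^d,\qquad\|\nabla\log A_t\|^2\le2\log(eR^d/A_t). \tag{14}$$
In particular, $h_b/\phi_{R^2}=1-\chi+\chi A_0$ varies by a factor of at most $5R^d$ over all $(b,u)$.

**Step 2: Smoothness of the prior.** For the mixture components $f_b=h_b\otimes\rho_b^{\otimes k}$,
$$\nabla^2\log p^c(x)=\mathbb E[\nabla^2\log f_b\mid x]+\operatorname{Cov}(\nabla\log f_b\mid x).$$
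Let $w=\chi A_0/(1-\chi+\chi A_0)\le\min\{1,A_0\}$. The gradient of $\log(h_b/\phi_{R^2})$ is $w\nabla\log A_0$, and its Hessian is
$$w\nabla^2\log A_0+w(1-w)(\nabla\log A_0)^{\otimes2}.$$
By (14), the squared gradient and the Hessian are $O_d(\log R)$. The $v$-block of $\nabla^2\log f_b$ has operator norm at most $1+\omega^2$. The covariance of $\nabla_v\log f_b$ has operator norm at most $k\omega^2\operatorname{Var}(b\mid x)$.

The conditional density of $b$ is proportional to
$$(1-\chi+\chi A_0)\exp\Big(b\sum_i\sin\omega v_i-k\log Z(b+a)\Big).$$
By (13), it is at most $5R^d$ times a $(k/32)$-strongly log-concave density. If $b_*$ is the mean of the latter, then $\mathbb E[e^{k(b-b_*)^2/128}\mid x]\le5\sqrt2R^d$. Jensen's inequality gives $\operatorname{Var}(b\mid x)=O_d(\log R/k)$. Hence $\nabla\log p^c$ is $O_d(\log^2R)$-Lipschitz.

**Step 3: A stationary sample must find the bump.** Let $\pi_b=h_b\otimes\rho_{b+a}^{\otimes k}$. By (F2), the Poincaré constants of $h_b$ and $\rho_{b+a}$ are at most $5R^{d+2}$ and $9$. Their scores in the parameter $b$ satisfy
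$$\mathbb E_{h_b}(\partial_b\log h_b)^2\le\frac{(\chi')^2}{\chi(1-\chi)}\le64,\qquad\mathbb E_{\rho_{b+a}}(\partial_b\log\rho_{b+a})^2\le1,$$
where the first score vanishes when $\chi=0$. For a smooth bounded $f$, the derivative $\partial_b\mathbb E_{\pi_b}f$ is the sum of the covariances of $f$ with these scores. Applying the Poincaré inequality in each factor, and then Cauchy–Schwarz, gives
$$|\partial_b\mathbb E_{\pi_b}f|^2\le(320R^{d+2}+9k)\,\mathbb E_{\pi_b}\|\nabla f\|^2 .$$
Under the posterior, $b$ is uniform on $[0,1/2]$. The variance decomposition and the Poincaré inequality on this interval show that $\pi^c$ has Poincaré constant at most $CR^{d+2}$. Apply this inequality to $f=\sqrt{\nu/\pi^c}$:
$$\mathsf{TV}(\nu,\pi^c)^2\le1-(\mathbb E_{\pi^c}f)^2\le CR^{d+2}\,\mathsf{FI}(\nu\|\pi^c).$$

The bump has posterior weight $2\int_0^{1/2}\chi=1/12$. With $r^2=160\,d\log R$, we have $\pi^c(\|u-c\|\le r)\ge1/13$. For small enough $c_d$, it follows that
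$$\mathsf{FI}(\nu\|\pi^c)\le\delta\quad\Longrightarrow\quad\nu(\|u-c\|\le r)\ge1/26. \tag{15}$$

**Step 4: Distant calls reveal almost nothing.** Let $p^\varnothing$ be the subprobability density obtained by deleting the term $\chi\phi_1(u-c)$ from $p^c$. It does not depend on $c$. Put $\psi_{b,t}=(\rho_b*\phi_t)/\phi_{1+t}$. Then
$$p^c_t=p^\varnothing_t\,(1+A_tB_t),\qquad B_t(v)=\frac{\int\chi(b)\prod_i\psi_{b,t}(v_i)\,\lambda(b)\,db}{\int(1-\chi(b))\prod_i\psi_{b,t}(v_i)\,\lambda(b)\,db}\le1 .$$
Moreover, $\psi_{b,t}(y)=\mathbb Ee^{b\sin\omega V}/Z(b)$ for $V\sim\mathcal N(y/(1+t),t/(1+t))$. Thus $|\partial_y\log\psi_{b,t}|\le\omega/2$, and $\|\nabla\log B_t\|\le\omega\sqrt k$.

Suppose $t\ge1$. Then $\omega V$ has variance at least $\omega^2/2$. By its Fourier series, such a Gaussian reduced modulo the period of the sine is uniform up to relative error $3e^{-\omega^2/4}=3R^{-d-3}$. The same applies to the Gaussian defining $Z(b)$. Hence $|\psi_{b,t}-1|\le7R^{-d-3}$, and the products in $B_t$ lie in $[1/2,2]$. By (13), $(\log\lambda)'\le-ka/32$. Therefore
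$$B_t\le2\,\frac{\lambda([1/4,1/2])}{\lambda([0,1/4])}\le2e^{-ka/128}=2R^{-20d}.$$

Suppose instead that $t<1$ and $\|u-c\|>r$. Using $\|u\|^2\le2\|u-c\|^2+2R^2$, we obtain $A_t\le eR^de^{-r^2/8}=eR^{-19d}$.

Call a query *informative for $c$* if $t<1$ and $\|u-c\|\le r$. At all other queries, $A_tB_t\le6R^{-19d}$, and (14) gives
$$\|\nabla\log p^c_t-\nabla\log p^\varnothing_t\|\le\sqrt{2eR^dA_tB_t}+\omega\sqrt k\,A_tB_t\le\delta^2 .$$
Define $\mathcal S^c$ to be the true score at informative queries and $\nabla\log p^\varnothing_t$ elsewhere. It has the required accuracy. Since $p^c\ge p^\varnothing$, the two denoising posteriors at an uninformative query differ in total variation by at most $A_tB_t\le6R^{-19d}$.

**Step 5: Counting calls.** A volume argument gives $M=\lceil(R/(3r))^d\rceil\le R^d$ centers in the ball of radius $R$, at mutual distance at least $3r$. These centers index our family.

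Suppose an algorithm succeeds on every instance with at most $Q$ expected calls. Truncate it after $Q'=\lceil100Q\rceil$ calls, which changes its output with probability at most $1/100$. Run it also on the scores and denoising posteriors of $p^\varnothing$. For each $c$, the two runs can be coupled to agree until the first informative query, except with probability $6Q'R^{-19d}$.

The run on $p^\varnothing$ does not depend on $c$. Its queries and its output meet at most $Q'+1$ of the $M$ disjoint sets $\{\|u-c\|\le r\}$. Averaging (15) over the centers gives
$$\frac1{26}\le\frac1{100}+\frac{Q'+1}M+6Q'R^{-19d}.$$
Hence $Q$ is at least a constant multiple of $M$, and so $Q\ge c_d(R/\sqrt{\log R})^d$. ∎
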